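\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\Abs{\lVert}{\rVert}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\newcommand{\ketbra}[2]{\ket{#1}\bra{#2}}
\newcommand{\opket}[1]{\lvert #1\rangle\!\rangle}
\newcommand{\opbra}[1]{\langle\!\langle #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
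\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\calB}{\mathcal B}
\newcommand{\calD}{\mathcal D}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\calI}{\mathcal I}
\newcommand{\calK}{\mathcal K}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\calS}{\mathcal S}
\newcommand{\calT}{\mathcal T}
\newcommand{\YES}{\mathrm{YES}}
\newcommand{\NO}{\mathrm{NO}}

\title{Tolerant Testing of Local Lindbladian Dissipation\\ in Diamond Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fault-tolerance guarantees depend on worst-case noise, whereas existing tests of Lindbladian dissipation measure an average over inputs. We study the worst-case problem. Given forward evolution under an unknown $n$-qubit generator of bounded strength, with an arbitrary Hamiltonian and $k$-local jump operators for fixed $k$, the task is to decide whether the canonical dissipator has diamond norm at most $\eps_1$ or at least $\eps_2=\eps_1+\delta$. We show that total evolution time independent of $n$ is achievable exactly when $\eps_2>2^k\eps_1$. For every known hypergraph $\calG$ of allowed supports, we give a tester that uses time $\widetilde O(w(\calG)\eps_2/\delta^2)$, where $w(\calG)$ is the value of an explicit convex program. When $\delta/\eps_2$ is below an explicit bound depending on $\calG$, we prove that this is optimal up to polylogarithmic factors in $n$, even for adaptive and coherent protocols. The factor $w(\calG)$ has order $n$ for lattices, $n^2$ for a central spin, and $n^k$ for unknown supports. Our tester learns the whole dissipator, so in this regime testing the worst-case strength is as costly as tomography, up to the same factors.
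\end{abstract}

\newpage
\setcounter{tocdepth}{2}
\tableofcontents
\clearpage

\section{Introduction}
\label{sec:introduction}

The strength of quantum noise can be measured on a typical input or on the worst one. Average error rates are usually easier to obtain, while accuracy thresholds for fault tolerance are formulated through worst-case bounds~\cite{AGP06}. The two notions can differ substantially, which complicates the interpretation of benchmarking data~\cite{SWS16,KLDF16}. The difference arises even for local noise. A qubit may decay quickly only when its neighbors are in a particular configuration, and whether many such conditions can hold at once is a global property of the device.

For Markovian dynamics~\cite{GKS76,Lin76}, noise is described by the dissipative part $\calD$ of a Lindblad generator. Cai~\cite{Cai26} introduced the problem of detecting $\calD$ in the presence of an unknown Hamiltonian. Bao, Cai, and Shang~\cite{BCS26} solved its tolerant version in the normalized Frobenius norm, which is an average-case measure. For local jump operators, they separate strength at most $\eps_1$ from strength at least $\eps_2$ in the optimal total evolution time $\Theta(\eps_2/(\eps_2-\eps_1)^2)$. This cost depends neither on the number of qubits nor on how the jump operators overlap, so testing is far cheaper than learning. Whether comparable guarantees hold in the diamond norm was left open in~\cite[Section~1.4]{Cai26}.

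We answer this question. Independence of system size survives when the two thresholds differ by more than a factor $2^k$, where $k$ is the locality, and fails otherwise. For sufficiently close thresholds, we determine the optimal time up to polylogarithmic factors for every pattern of allowed jump supports. The overlap pattern then controls the cost, and testing has at most a polylogarithmic advantage over learning the dissipator.

\subsection{Main results}
\label{sec:main-results}

Write an $n$-qubit Lindblad generator with traceless jump operators as
\begin{equation}
\label{eq:generator}
 \calL(\rho)=-i[H,\rho]+\calD(\rho),\qquad
 \calD(\rho)=\sum_a\Bigl(L_a\rho L_a^\dagger-\tfrac12\{L_a^\dagger L_a,\rho\}\Bigr).
\end{equation}
An \emph{architecture} is a known family $\calG$ of nonempty sets of at most $k$ qubits, called \emph{faces}, that contains all singletons and is closed under taking nonempty subsets. We assume that each $L_a$ is supported on a face. The complete architecture $\calK_{n,k}$, which contains all such sets, is the model of~\cite{BCS26} with unknown supports. Let $\Delta$ be the largest number of faces containing one qubit. We define the \emph{width} of $\calG$ by
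\begin{equation}
\label{eq:width}
 w(\calG)=\min_{q}\ \max_{1\le i\le n}\ \sum_{F\in\calG:\,i\in F}\ \sum_{j\in F}\frac1{q_j},
\end{equation}
where $q$ ranges over positive probability distributions on the qubits.

The tester may apply $e^{t\calL}$ for adaptively chosen $t\ge0$, with arbitrary ancillas and operations between calls. Its cost is the sum of the durations. Throughout, $k$ is fixed, the Hamiltonian is unrestricted apart from a known bound $\Abs{\calL}_\diamond\le\Lambda$, and
\[
 0\le\eps_1<\eps_2\le\Lambda/2,\qquad \delta=\eps_2-\eps_1 .
\]
Let $T^*(\calG)$ be the optimal total time for distinguishing $\Abs{\calD}_\diamond\le\eps_1$ from $\Abs{\calD}_\diamond\ge\eps_2$ with success probability $2/3$. A tilde hides powers of $\log n$ only.

\begin{theorem}[Width determines the testing time, informal version of Theorems~\ref{thm:upper} and~\ref{thm:lower}]
\label{thm:informal-width}
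For every architecture and all thresholds, $T^*(\calG)=\widetilde O(w(\calG)\eps_2/\delta^2)$. The same time suffices to learn $\calD$ to diamond-norm error $\delta/2$ whenever $\Abs{\calD}_\diamond\le\eps_2$. If $n$ is large and $\delta/\eps_2\le\sqrt{w(\calG)/(\abs{\calG}\Delta)}\,/\polylog n$, then
\[
 T^*(\calG)=\widetilde\Theta\Bigl(w(\calG)\,\frac{\eps_2}{\delta^2}\Bigr).
\]
\end{theorem}

Table~\ref{tab:examples} gives examples. The \emph{star} $\calS_{n,k}$ consists of the nonempty sets $F$ with $\abs{F\cup\{1\}}\le k$, and for $k=2$ it describes a central spin. It shows that the cost is not a parameter count: a star has fewer parameters than the complete architecture by a factor of order $n$, but its width has the same order.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Architecture & Parameters & Width & Tight for $\delta/\eps_2$ at most\\
\midrule
Bounded degree & $\Theta(n)$ & $\Theta(n)$ & $1/\polylog n$\\
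Central spin $\calS_{n,2}$ & $\Theta(n)$ & $\Theta(n^2)$ & $1/\polylog n$\\
All pairs $\calK_{n,2}$ & $\Theta(n^2)$ & $\Theta(n^2)$ & $1/\polylog n$\\
Star $\calS_{n,k}$, $k\ge3$ & $\Theta(n^{k-1})$ & $\Theta(n^k)$ & $n^{1-k/2}/\polylog n$\\
Complete $\calK_{n,k}$, $k\ge3$ & $\Theta(n^k)$ & $\Theta(n^k)$ & $n^{1-k/2}/\polylog n$\\
\bottomrule
\end{tabular}
\caption{The optimal time is $\widetilde\Theta(w(\calG)\eps_2/\delta^2)$ in the stated range. Complete architectures inherit their range from the stars they contain.}
\label{tab:examples}
\end{table}

For unknown supports, we also describe how the dependence on $n$ sets in as the thresholds approach each other.

\begin{theorem}[Unknown supports, informal version of Corollary~\ref{cor:complete} and Theorems~\ref{thm:ratio} and~\ref{thm:threshold}]
\label{thm:informal-ratio}
Let $T^*=T^*(\calK_{n,k})$, with $n$ large.
\begin{enumerate}
\item If $\eps_2>2^k\eps_1$, then $T^*=\Theta(\eps_2/(\eps_2-2^k\eps_1)^2)$ once $n$ is large enough in terms of $\eps_1/\eps_2$.
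\item If $\eps_2\le2^k\eps_1$, then $T^*=\Omega(\sqrt n/\eps_2)$.
\item If $\eps_2\le2^s\eps_1$ for an integer $1\le s\le k-1$, then $T^*=\Omega(n^{\lfloor(k-1)/s\rfloor}\eps_2/\delta^2)$.
\item If $\delta/\eps_2\le\min\{1,n^{1-k/2}\}/\polylog n$, then $T^*=\widetilde\Theta(n^k\eps_2/\delta^2)$.
\end{enumerate}
\end{theorem}

We do not determine the exponent of $n$ between the first and last regimes. For $\eps_2\le2\eps_1$, our bounds are always within a factor $\widetilde O(n)$ of each other. As in~\cite{BCS26}, only evolution time is charged. Our tester uses short calls and collective measurements, and we make no claim about its computational efficiency. All the results also hold with $\Abs{\calD}_\diamond$ replaced by the diamond distance from $\calL$ to the set of Hamiltonian generators.

\subsection{Technical overview}

\paragraph{Estimating the jump state.}
Short evolutions of a maximally entangled state produce copies of the \emph{jump state} $\sigma$ of~\cite{BCS26} at the average jump rate $\Gamma$. In the Pauli basis, $\Gamma\sigma$ is the coefficient matrix of $\calD$. Adding up entrywise errors would lose polynomial factors in the diamond norm, so we need errors that cancel. We couple all copies weakly to Gaussian pointers, one for each real parameter allowed by $\calG$. The outcome has an exact generating function. It shows that, on a likely event, the expected error in every seminorm is comparable to that of independent Gaussian noise. The width appears when we bound the diamond norm of this noise.

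\paragraph{Hiding a worst-case input.}
Our hard generators flip a qubit with an amplitude that depends on a parity of nearby qubits. Up to a shift and a scale, their diamond norm is $\max_y\sum_j\abs{g_j(y)}$, where the $g_j$ are polynomials in a string $y$. In the $\YES$ ensemble, the coefficients are essentially independent Gaussians. In the $\NO$ ensemble, we choose a secret string $u$ and change only the distribution of the values $g_j(u)$. The new distribution has a larger absolute mean and the same first $\Theta(\log n)$ moments. The dual of~\eqref{eq:width} tells us how to embed this construction in an arbitrary architecture.

\paragraph{Moment matching against coherent testers.}
To use the matching moments, we show that the acceptance probability is close to a low-degree polynomial in each $g_j(u)$. We continue the generator to complex parameter values and bound the growth of the resulting semigroup. Growth can be fast only on the rare inputs that correlate with $u$, so we add an auxiliary term that absorbs those inputs. In the $\YES$ ensemble, the generator is almost independent of $u$ and the tester is rarely absorbed. Moment matching transfers this fact to the $\NO$ ensemble. The absorbing term can then be removed from both.

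\subsection{Related work}

\paragraph{Testing quantum dynamics.}
Our access model, the jump state, its preparation, and the comparison of average and maximal jump rates come from~\cite{BCS26}, which builds on~\cite{Cai26}. For channels without locality, certification in diamond distance needs exponentially many queries in $n$~\cite{FFGO23,RAS24}. Salzmann, Lami, Plenio, and Huelga~\cite{SLPH26} characterize the error exponent for discriminating two known Lindbladians.

\paragraph{Lindbladian learning.}
Several recent algorithms learn the coefficients of a generator~\cite{ACG26,CY26,LTW26,MBFR26}. M\"obus, Bergamaschi, Stilck Fran\c ca, and Rouz\'e~\cite{MBFR26} obtain diamond-norm error $\delta$ in time $\widetilde O(\alpha n^{2k}/\delta^2)$, where $\alpha$ bounds the interaction strength at one site. They also learn a local Hamiltonian and use only product operations. Since $\Abs{\calD}_\diamond=O(\alpha n)$ in their setting, our bound for the dissipator alone is $\widetilde O(\alpha n^{k+1}/\delta^2)$.

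The closest lower bound is due to Lewis, Tang, and Wright~\cite{LTW26}. They use a two-local star and moment matching to show that learning a Hamiltonian coefficient needs time nearly quadratic in the degree. They handle coherent protocols by simulating the oracle from a program state. Our instances have no Hamiltonian, and our argument instead limits the inputs that a tester can reach.

\paragraph{Statistical and measurement tools.}
Moment matching for the absolute value goes back to~\cite{LNS99,CL11}. Hiding a moment-matched direction in a Gaussian, using a Legendre correction, is an idea from statistical-query lower bounds~\cite{DKS17}. We also use the hybrid method~\cite{BBBV97}, two-sided master equations~\cite{Mol15}, and the passage to a spread subfamily~\cite{ALWZ21}. Sums of square roots of influences, as in the dual of~\eqref{eq:width}, are familiar from bounded polynomials on the cube~\cite{DFKO07}. Gaussian pointers are a standard model of joint and collective measurement~\cite{AK65,Pou05}. Other unbiased collective estimators of mixed states appear in~\cite{PSW25,PSTW25}.

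\paragraph{Organization.}
Section~\ref{sec:preliminaries} collects basic facts, and Section~\ref{sec:framework} states the model and the tester. Section~\ref{sec:estimation} constructs the jump-state estimator. Section~\ref{sec:time} proves the bounds on evolution time.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. The letters $c$ and $C$ denote positive constants that depend only on $k$ and may change between occurrences. Implicit constants and the meaning of ``large $n$'' also depend only on $k$, unless stated otherwise. We write $\Abs{\cdot}_1$, $\Abs{\cdot}_2$, and $\Abs{\cdot}_\infty$ for the trace, Hilbert--Schmidt, and operator norms, and for the corresponding vector norms. The diamond norm of a linear map is its induced trace norm in the presence of an arbitrary reference system.

The Pauli operators on qubit $i$ include $X_i$ and $Z_i$, and $Z_F=\prod_{i\in F}Z_i$. We label the computational basis by $x\in\{\pm1\}^n$, so that $Z_F\ket x=x_F\ket x$ with $x_F=\prod_{i\in F}x_i$. A diagonal operator $f$ is identified with the function $f(x)=\bra xf\ket x$.

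\subsection{Lindbladian dynamics and dissipative strength}

With traceless jump operators, the map $\calD$ in~\eqref{eq:generator} is determined by $\calL$ and is called its canonical dissipator. Let $\calD[L]$ denote the dissipator of a single jump operator $L$. Let $\ket\Phi$ be the normalized maximally entangled vector and $\opket L=(L\otimes I)\ket\Phi$. Following~\cite{BCS26}, set
\[
 A=\sum_aL_a^\dagger L_a,\qquad \Gamma=2^{-n}\Tr A,\qquad
 \sigma=\frac1\Gamma\sum_a\opket{L_a}\opbra{L_a},
\]
where the jump state $\sigma$ is defined only for $\Gamma>0$. We view $\sigma$ as a matrix in the orthonormal basis of vectors $\opket Q$, indexed by nonidentity Pauli strings. Then $\calD=\Gamma\,\calT(\sigma)$ for the linear map
\[
 \calT(Y)(\rho)=\sum_{Q,Q'}Y_{QQ'}\Bigl(Q\rho Q'-\tfrac12\{Q'Q,\rho\}\Bigr).
\]
For any finite families $(L_a)$ and $(M_a)$, stacking each family into a column gives
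\begin{equation}
\label{eq:cs}
 \max\Bigl\{\Abs[\Big]{\sum_aL_a(\cdot)M_a^\dagger}_\diamond,\ \Abs[\Big]{\sum_aM_a^\dagger L_a}_\infty\Bigr\}
 \le\Abs[\Big]{\sum_aL_a^\dagger L_a}_\infty^{1/2}\Abs[\Big]{\sum_aM_a^\dagger M_a}_\infty^{1/2}.
\end{equation}

\begin{lemma}[Strength and jump rates]
\label{lem:rates}
If every $L_a$ is traceless and acts on at most $k$ qubits, then
\[
 2\Gamma\le\Abs{\calD}_\diamond\le2\Abs A_\infty\le2^{k+1}\Gamma .
\]
If in addition $A$ is diagonal and every $L_a$ has zero diagonal, then $\Abs{\calD}_\diamond=2\Abs A_\infty$.
\end{lemma}

\begin{proof}
The middle inequality follows from~\eqref{eq:cs}, and the last from $\Abs{L_a}_\infty^2\le2^{k-n}\Tr(L_a^\dagger L_a)$. A traceless Hermitian $Y$ satisfies $\Abs Y_1\ge2\abs{\bra\psi Y\ket\psi}$ for every unit vector $\psi$. Apply this to $Y=(\calD\otimes\Id)(\ketbra\psi\psi)$. For $\psi=\Phi$, the matrix element is $-\Gamma$. For a basis vector $x$, it is $-\bra xA\ket x$ when the jump operators have zero diagonal.
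\end{proof}

Adding a commutator to $\calD$ changes neither matrix element. The lemma therefore also holds for $\min_{H'}\Abs{\calL+i[H',\cdot]}_\diamond$, with $H'$ Hermitian. This quantity is $1$-Lipschitz in $\calD$, so all proofs below apply to it as well.

\subsection{Architectures}

\begin{definition}[Local dissipator]
A canonical dissipator is \emph{$\calG$-local} if it has a representation by traceless jump operators, each supported on a face of $\calG$.
\end{definition}

We abbreviate $w=w(\calG)$. For a distribution $p$ on $[n]$, let $p(F)=\sum_{i\in F}p_i$ and $\omega_j(p)=\sum_{F\in\calG:\,j\in F}p(F)$.

\begin{lemma}[Dual form of the width]
\label{lem:dual}
Every architecture satisfies
\[
 w=\max_p\Bigl(\sum_j\sqrt{\omega_j(p)}\Bigr)^2
 \qquad\text{and}\qquad n\le\abs{\calG}\le w\le kn\Delta .
\]
\end{lemma}

\begin{proof}
The maximum over $i$ in~\eqref{eq:width} equals $\max_p\sum_j\omega_j(p)/q_j$. The sum is linear in $p$ and convex in $q$, so the minimax theorem applies. By Cauchy--Schwarz, its infimum over $q$ is $(\sum_j\sqrt{\omega_j(p)})^2$. Let $\deg j$ count the faces containing $j$. Since $\omega_j(p)\ge p_j\deg j$, choosing $p_j$ proportional to $\deg j$ gives $w\ge\sum_j\deg j\ge\abs{\calG}$. A uniform $q$ gives $w\le kn\Delta$.
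\end{proof}

These bounds give the widths in Table~\ref{tab:examples}. For the star, take $p_1=1$, so that $\omega_j(p)=\Theta(n^{k-2})$ for $j\ne1$. We also use $\abs{\calG}\le n^k$ and hence $\log w=O(\log n)$.

\subsection{Analytic tools}

\begin{fact}
\label{fact:tools}
Let $G$ be a standard Gaussian vector in a real Euclidean space.
\begin{enumerate}
\item[(i)] If $f$ is $L$-Lipschitz, then $\E e^{f(G)-\E f(G)}\le e^{L^2/2}$. In particular, $f(G)$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$, and $M$ such functions satisfy $\E\max_if_i(G)\le\max_i\E f_i(G)+L\sqrt{2\log M}$~\cite{BLM13}.
\item[(ii)] A centered Gaussian Hermitian $D\times D$ matrix $Y$ has $\E\Abs Y_\infty\le\sqrt{2\Abs{\E Y^2}_\infty\log(2D)}$~\cite{Tro15}.
\item[(iii)] If a random vector $Y$ satisfies $\E e^{\ip\theta Y}\le2e^{v\Abs\theta_2^2}$ for all $\theta$, then $\E\Abs Y_\star\le C\sqrt v\,\E\Abs G_\star$ for every seminorm $\Abs\cdot_\star$. This is Talagrand's comparison inequality~\cite[Section~8.6]{Ver18}, applied to $Y$ times an independent random sign.
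\item[(iv)] A real polynomial $f$ of degree at most $k$ in independent uniform signs satisfies $(\E\abs f^r)^{2/r}\le(r-1)^k\,\E f^2$ for $r\ge2$~\cite{OD14}.
\end{enumerate}
\end{fact}

The following product-state bound uses a standard argument~\cite{Lie73,BGKT19}.

\begin{fact}
\label{fact:product}
Let $Y$ be a Hermitian combination of Pauli strings of weight at most $2k$ on $v$ qubits. Then $\Abs Y_\infty\le C\max_\psi\abs{\bra\psi Y\ket\psi}$, where $\psi$ ranges over the $6^v$ products of Pauli eigenstates.
\end{fact}

\begin{proof}
Let $0\le t\le1/3$. With probability $3t$, measure a qubit in a random Pauli basis, and otherwise replace it by a random Pauli eigenstate. This channel multiplies nonidentity Paulis by $t$. Applied to each qubit of an eigenvector of $Y$, it produces a mixture of the states $\psi$. The expectation of $Y$ in this mixture is a polynomial in $t$ of degree at most $2k$, bounded on $[0,1/3]$ by the stated maximum. Its value at $t=1$ is the eigenvalue, and interpolation gives the claim.
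\end{proof}

\section{Testing framework}
\label{sec:framework}

The tester knows $\calG,\Lambda,\eps_1,\eps_2$. The unknown generator satisfies $\Abs{\calL}_\diamond\le\Lambda$ and has a $\calG$-local canonical dissipator. With probability at least $2/3$, the tester must answer $\YES$ if $\Abs{\calD}_\diamond\le\eps_1$ and $\NO$ if $\Abs{\calD}_\diamond\ge\eps_2$.

A call applies $e^{t\calL}$ to one register of an arbitrary joint state, where $t\ge0$ depends on earlier classical outcomes. The number of calls is bounded in terms of the known parameters and is otherwise unrestricted. The tester uses total time $T$ if the durations sum to at most $T$ on every branch, and $T^*(\calG)$ is the infimum of such $T$ over correct testers. Clearly $T^*$ is monotone in $\calG$.

Our upper bounds access the oracle only through the following procedure.

\begin{lemma}[Jump-state preparation, {\cite[proof of Theorem~5.1]{BCS26}}]
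\label{lem:supply}
For every $T>0$, there is a procedure of total time $T$ whose output is within trace distance $0.01$ of the following ideal output: a binomial random variable $K$ with mean $\Gamma T$, together with $K$ independent copies of $\sigma$.
\end{lemma}

The procedure makes $O(1+\Lambda^2T^2)$ short calls on fresh copies of $\ket\Phi$ and keeps the outputs found to be orthogonal to $\ket\Phi$. In the ideal experiment, $\widehat\Gamma=K/T$ has mean $\Gamma$ and variance at most $\Gamma/T$. Algorithm~\ref{alg:tester} combines this procedure with the estimator of the next section, which also defines $N_1=O(w\log^5n)$.

\begin{algorithm}[ht]
\caption{Tolerant testing in diamond norm}
\label{alg:tester}
\begin{algorithmic}[1]
\State Set $T=CN_1\eps_2/\delta^2$ for a sufficiently large $C$.
\State Run Lemma~\ref{lem:supply} to obtain $K$ outputs, and set $\widehat\Gamma=K/T$.
\State If $\widehat\Gamma>\eps_2$, return $\NO$.
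\If{$K<N_1$}
 \State Set $\widehat{\calD}=0$.
\Else
 \State Apply Theorem~\ref{thm:copy} with $\eta=\sqrt{N_1/K}$, and set $\widehat{\calD}=\widehat\Gamma\,\calT(\widehat\sigma)$.
\EndIf
\State Return $\YES$ if $\Abs{\widehat{\calD}}_\diamond\le(\eps_1+\eps_2)/2$, and $\NO$ otherwise.
\end{algorithmic}
\end{algorithm}

\section{Jump-state estimation}
\label{sec:estimation}

We first estimate a prescribed set of off-diagonal entries of a state with Gaussian-like error. We then bound the effect of Gaussian error on the diamond norm and combine the two results.

\subsection{A collective measurement with sub-Gaussian error}

Let $E$ be a graph on $[D]$, with $D\ge2$. Let $\mathbb H_E$ be the real space of Hermitian matrices whose nonzero entries lie on edges of $E$, with the Hilbert--Schmidt inner product. These matrices have zero diagonal. Write $G_E$ for a standard Gaussian in $\mathbb H_E$, and $\sigma_E$ for the orthogonal projection of $\sigma$ onto $\mathbb H_E$.

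\begin{lemma}[Sparse tomography]
\label{lem:pointer}
Suppose that $E$ has maximum degree at most $d$ and that $Na\ge2d$. There is a measurement on $N$ copies, depending only on $E$, $a$, and $N$, with the following property. Let $\sigma$ be a state on $\mathbb C^D$ whose compression $\tau$ to the endpoints of the edges satisfies $\Abs\tau_\infty\le a$. Then there is an event $\mathsf{Good}$ of probability at least $1-C\sqrt{d\log D/(Na)}$ such that the outcome $\widehat\sigma_E\in\mathbb H_E$ satisfies
\[
 \E\bigl[\Abs{\widehat\sigma_E-\sigma_E}_\star\,\mathbf 1_{\mathsf{Good}}\bigr]\le C\sqrt{a/N}\ \E\Abs{G_E}_\star
\]
for every seminorm $\Abs\cdot_\star$ on $\mathbb H_E$.
\end{lemma}

\begin{proof}
Set $R=Na$. Prepare a pointer with wave function proportional to $e^{-R\Abs P_2^2/4}$ for $P\in\mathbb H_E$. Controlled on $P$, apply $e^{iP}$ to every copy. Then measure the conjugate variable $X=-i\nabla_P$, which takes values in $\mathbb H_E$. Below, $\E_P$ refers to $P$ distributed as $G_E/\sqrt R$.

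\emph{Generating function.}
The operator $e^{i\ip\xi X}$ translates $P$ by $\xi$. Splitting this translation symmetrically gives
\[
 \E e^{i\ip\xi X}=e^{-R\Abs\xi_2^2/8}\,
 \E_P\Bigl[\Bigl(\Tr\bigl(\sigma\,e^{-i(P-\xi/2)}e^{i(P+\xi/2)}\bigr)\Bigr)^N\Bigr].
\]
Put $\xi=z\theta$ with $\theta\in\mathbb H_E$. The right side extends to an entire function of $z$, because the trace is bounded by $e^{\abs z\Abs\theta_\infty}$ uniformly in $P$. Hence $X$ has all exponential moments, and $z=-i$ gives
\begin{equation}
\label{eq:mgf}
 \E e^{\ip\theta X}=e^{R\Abs\theta_2^2/8}\,\E_P\bigl[\bigl(\Tr(\sigma V_1^\dagger V_1)\bigr)^N\bigr],
 \qquad V_t=e^{t(iP+\theta/2)} .
\end{equation}

Assume that $\Abs\theta_\infty\le1$. For $0\le t\le1$, we have $\Abs{V_t}_\infty\le\sqrt e$, and Duhamel's formula gives $\Abs{V_t-e^{itP}}_2\le\Abs\theta_2$. Since $\frac{\mathrm d}{\mathrm dt}V_t^\dagger V_t=V_t^\dagger\theta V_t$,
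\[
 \Tr(\sigma V_1^\dagger V_1)=1+\int_0^1\Tr(\tau V_t^\dagger\theta V_t)\,\mathrm dt
 \le\exp\bigl(f(P)+3a\Abs\theta_2^2\bigr),
\]
where $f(P)=\int_0^1\Tr(\tau e^{-itP}\theta e^{itP})\,\mathrm dt$. The bound $\Abs{e^{itP}-e^{itP'}}_2\le t\Abs{P-P'}_2$ shows that $f$ is $a\Abs\theta_2$-Lipschitz. Fact~\ref{fact:tools}(i) and~\eqref{eq:mgf} now give
\begin{equation}
\label{eq:local-mgf}
 \E e^{\ip\theta X-N\E_Pf(P)}\le e^{(1/8+3+1/2)R\Abs\theta_2^2}\le e^{4R\Abs\theta_2^2}
 \qquad\text{whenever }\Abs\theta_\infty\le1 .
\end{equation}

\emph{Removing the bias.}
Let $\calN(\theta)=\int_0^1\E_P[e^{-itP}\theta e^{itP}]\,\mathrm dt$. The law of $P$ is invariant under conjugation by diagonal unitaries. Therefore, for $x\ne y$,
\[
 \calN(\ketbra xy)=\beta_{xy}\ketbra xy,\qquad
 \beta_{xy}=\int_0^1\E_P\bigl[(e^{-itP})_{xx}(e^{itP})_{yy}\bigr]\,\mathrm dt .
\]
The symmetry $P\mapsto-P$ shows that $\beta_{xy}$ is real. Since $P_{xx}=0$, we have $\abs{1-(e^{itP})_{xx}}\le(P^2)_{xx}/2$, and $\E_P(P^2)_{xx}\le d/R\le1/2$. Thus $1/2\le\beta_{xy}\le1$. So $\calN$ restricts to a known invertible self-adjoint map on $\mathbb H_E$, and $\E_Pf(P)=\ip\theta{\calN(\sigma_E)}$. Output $\widehat\sigma_E=\calN^{-1}(X)/N$. Its error is $\calN^{-1}(Y)/N$, where $Y=X-N\calN(\sigma_E)$.

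\emph{Removing the restriction on $\theta$.}
Let $\widetilde Y=Y\min\{1,R/\Abs Y_\infty\}$. For any $\theta\in\mathbb H_E$, let $\theta'$ be its Euclidean projection onto the convex set $\{Z\in\mathbb H_E:\Abs Z_\infty\le1\}$. Then $\Abs{\theta'}_2\le\Abs\theta_2$, and every $Z$ in this set satisfies
\[
 \ip{\theta-\theta'}Z\le\ip{\theta-\theta'}{\theta'}\le\Abs\theta_2^2 .
\]
Taking $Z=\widetilde Y/R$ gives $\ip\theta{\widetilde Y}\le\max\{0,\ip{\theta'}Y\}+R\Abs\theta_2^2$. By~\eqref{eq:local-mgf}, $\E e^{\ip\theta{\widetilde Y}}\le2e^{5R\Abs\theta_2^2}$ for all $\theta$. Fact~\ref{fact:tools}(iii) yields
\begin{equation}
\label{eq:comparison}
 \E\Abs{\widetilde Y}_\star\le C\sqrt R\ \E\Abs{G_E}_\star
\end{equation}
for every seminorm.

Let $\mathsf{Good}$ be the event $Y=\widetilde Y$. Outside it, $\Abs{\widetilde Y}_\infty=R$. Since $\E G_E^2\le dI$, equation~\eqref{eq:comparison} and Fact~\ref{fact:tools}(ii) give $\E\Abs{\widetilde Y}_\infty\le C\sqrt{Rd\log D}$. Markov's inequality proves the probability bound. Finally, apply~\eqref{eq:comparison} to the seminorm $\Abs{\calN^{-1}(\cdot)}_\star$. The covariance of $\calN^{-1}(G_E)$ is at most that of $2G_E$, so $\E\Abs{\calN^{-1}(G_E)}_\star\le2\E\Abs{G_E}_\star$ by Jensen's inequality. Dividing by $N$ completes the proof.
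\end{proof}

\subsection{Diamond norm of Gaussian error}

Let $\calQ$ be the set of Pauli strings whose support is a face. Call distinct $Q,Q'\in\calQ$ \emph{adjacent} if $F(Q,Q')=\supp Q\cup\supp Q'$ is a face. Each face equals $F(Q,Q')$ for at most $16^k$ ordered pairs, including pairs with $Q=Q'$. The jump state of a $\calG$-local dissipator is supported on $\calQ$, and its off-diagonal entries vanish on nonadjacent pairs.

\begin{lemma}[Gaussian dissipators]
\label{lem:gaussian}
Let $E$ be a set of adjacent pairs with a vertex cover of size at most $m$. Then $\E\Abs{\calT(G_E)}_\diamond\le C\sqrt{mw}\,\log n$.
\end{lemma}

\begin{proof}
Orient each edge as $(Q,Q')$ with $Q$ in the cover. The corresponding entries $g_{QQ'}$ of $G_E$ are independent standard complex Gaussians. Summing over oriented edges, set
\[
 B_Q=\sum_{Q'}g_{QQ'}^*\,Q',\qquad \mathbf B=\sum_Q\ket Q\otimes B_Q .
\]
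Then $\calT(G_E)(\rho)=\sum_Q\bigl(Q\rho B_Q^\dagger+B_Q\rho Q-\frac12\{B_Q^\dagger Q+QB_Q,\rho\}\bigr)$. By~\eqref{eq:cs}, its diamond norm is at most $4\sqrt m\,\Abs{\mathbf B}_\infty$.

Let $q$ attain the minimum in~\eqref{eq:width}, so that $1\le1/q_j\le w$. Put an edge in class $b$ if
\[
 2^b\le\max_{j\in F(Q,Q')}1/q_j<2^{b+1},
\]
and split $\mathbf B=\sum_b\mathbf B_b$ accordingly. There are $O(\log n)$ classes. The Pauli strings in class $b$ act on the set $\{j:q_j>2^{-b-1}\}$, which has at most $2^{b+1}$ qubits. By~\eqref{eq:width}, applied to any $i\in\supp Q$, each $Q$ meets at most $16^kw2^{-b}$ edges of class $b$.

For a fixed unit vector $\psi$, the expectation of $\Abs{\mathbf B_b\psi}_2^2$ is the number of edges in the class, which is at most $16^k\abs{\calG}\le16^kw$. By Cauchy--Schwarz, $\Abs{\mathbf B_b\psi}_2$ is $C\sqrt{w2^{-b}}$-Lipschitz in the Gaussian entries. Fact~\ref{fact:tools}(i) bounds its expected maximum over $6^{2^{b+1}}$ product states by $C\sqrt w$. The operator $\mathbf B_b^\dagger\mathbf B_b$ has Pauli weight at most $2k$, so Fact~\ref{fact:product} gives $\E\Abs{\mathbf B_b}_\infty\le C\sqrt w$. Sum over $b$.
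\end{proof}

\subsection{Copy upper bound}

\begin{theorem}[Copy upper bound]
\label{thm:copy}
There is a number $N_1\ge1$ with $N_1=O(w\log^5n)$ such that the following holds for $0<\eta\le1$. From at most $N_1/\eta^2$ copies of the jump state $\sigma$ of a nonzero $\calG$-local dissipator, one can obtain a Hermitian matrix $\widehat\sigma$ satisfying $\Abs{\calT(\widehat\sigma-\sigma)}_\diamond\le\eta$ with probability at least $0.95$.
\end{theorem}

\begin{proof}
Let $d_Q$ be one plus the number of strings adjacent to $Q$, and let $M=\sum_Qd_Q$. Then $\abs{\calQ}\le M\le16^kw$. Set $N=\lceil C_0w\eta^{-2}\log^4n\rceil$ for a large constant $C_0$.

Measure $N$ copies in the Pauli basis to get an empirical estimate $\widehat r$ of the distribution $r_Q=\sigma_{QQ}$. We have $\E\Abs{\widehat r-r}_1\le\sqrt{M/N}$. If $r_Q\ge1/M$, the Chernoff bound gives $\Pr[\widehat r_Q<r_Q/2]\le e^{-N/(8M)}$. Thus, with probability at least $0.98$,
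\[
 \Abs{\widehat r-r}_1\le\eta/4
 \qquad\text{and}\qquad r_Q\le2\widehat r_Q+1/M\quad\text{for all }Q .
\]
Condition on such an outcome. Let $a_Q$ be the smallest integer power of two that is at least $2\widehat r_Q+d_Q/M$. Then $r_Q\le a_Q$ and $\sum_Qa_Q\le6$, and the $a_Q$ take $O(\log n)$ values.

For each value $a$, let $E_a$ consist of the adjacent pairs with $\max\{a_Q,a_{Q'}\}=a$. This graph has maximum degree at most $aM$, and $\{Q:a_Q=a\}$ is a vertex cover of size at most $6/a$. Each jump operator has at most $4^k$ nonzero Pauli coefficients, so Cauchy--Schwarz gives $\sigma\le4^k\diag(r)$. The compression of $\sigma$ to the endpoints of $E_a$ therefore has norm at most $4^ka$.

Apply Lemma~\ref{lem:pointer} to each $E_a$, with norm bound $4^ka$ and $N$ fresh copies, and output
\[
 \widehat\sigma=\diag(\widehat r)+\sum_a\widehat\sigma_{E_a}.
\]
The probability that one of the good events fails is at most $C\log n\sqrt{M\log n/N}\le0.01$. By Lemma~\ref{lem:gaussian}, the expectation of $\sum_a\Abs{\calT(\widehat\sigma_{E_a}-\sigma_{E_a})}_\diamond$, restricted to their intersection, is at most
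\[
 \sum_aC\sqrt{\frac aN}\sqrt{\frac wa}\,\log n\le C\sqrt{\frac wN}\,\log^2n\le\frac\eta{100}.
\]
By Markov's inequality, this error exceeds $\eta/2$ with additional probability at most $0.02$. The diagonal contributes at most $2\Abs{\widehat r-r}_1\le\eta/2$. In total we use $O(N\log n)$ copies.
\end{proof}

\section{Time bounds for tolerant testing}
\label{sec:time}

\subsection{Time upper bound}

\begin{theorem}[Time upper bound]
\label{thm:upper}
For every architecture and all thresholds,
\[
 T^*(\calG)=O\Bigl(w\,\frac{\eps_2}{\delta^2}\log^5n\Bigr).
\]
If $\Abs{\calD}_\diamond\le\eps_2$, then with probability at least $2/3$ the tester also produces $\widehat{\calD}$ with $\Abs{\widehat{\calD}-\calD}_\diamond<\delta/2$.
\end{theorem}

\begin{proof}
Consider Algorithm~\ref{alg:tester} on the ideal output of Lemma~\ref{lem:supply}. If $\Gamma>2\eps_2$, the input is a $\NO$ instance, and $\Pr[\widehat\Gamma\le\eps_2]\le4/(\Gamma T)\le0.01$. Otherwise, Chebyshev's inequality gives $\abs{\widehat\Gamma-\Gamma}\le2^{-k-3}\delta$ with probability at least $0.99$. On this event, we apply Lemma~\ref{lem:rates} to the three branches.

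If $\widehat\Gamma>\eps_2$, then $\Abs{\calD}_\diamond\ge2\Gamma>\eps_2$, so $\NO$ is correct. If $K<N_1$, then $\Abs{\calD}_\diamond\le2^{k+1}N_1/T+\delta/4<\delta/2$. In the remaining branch, with probability at least $0.95$,
\[
 \Abs{\widehat{\calD}-\calD}_\diamond\le\widehat\Gamma\eta+2^{k+1}\abs{\widehat\Gamma-\Gamma}
 \le\sqrt{N_1\eps_2/T}+\delta/4<\delta/2 .
\]
In the last two branches, $\widehat{\calD}$ has error less than $\delta/2$, so the midpoint rule is correct. Replacing the ideal output by the physical one raises the total failure probability to at most $0.07$.
\end{proof}

\subsection{Perturbing the oracle}
\label{sec:perturb}

Fix a tester. We may assume that its calls are sequential, act on one fixed register, and have total duration exactly $T$, after adding a dummy call. For any linear map $\calM$, run the tester formally with $e^{t\calM}$ in place of $e^{t\calL}$. Let $\rho_t^{\calM}$ be the resulting operator on all registers, including the classical history, when the accumulated duration is $t$. Let $R(\calM)$ be the marginal of $\int_0^T\rho_t^{\calM}\,\mathrm dt$ on the queried register, and let $\pi_b(\calM)$ be the final weight of the answer $b\in\{\YES,\NO\}$. For a Lindblad generator, $\pi_b$ is a probability and $R$ is positive with trace $T$.

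Call $\calM$ \emph{contractive} if $\Abs{e^{t\calM}}_\diamond\le1$ for all $t\ge0$. On each classical history the call times are fixed, so Duhamel's formula and the Dyson series apply. After summing over histories, the evolution between two values of the accumulated duration is a trace-norm contraction whenever the generator is contractive. Hence, for contractive $\calM$ and $\calM'$,
\begin{equation}
\label{eq:duhamel}
 \abs{\pi_b(\calM)}\le1,\qquad
 \abs{\pi_b(\calM)-\pi_b(\calM')}\le\int_0^T\Abs{(\calM-\calM')(\rho_t^{\calM})}_1\,\mathrm dt .
\end{equation}
Likewise, for every $\calB$, the function $z\mapsto\pi_b(\calM+z\calB)$ is entire and
\begin{equation}
\label{eq:dyson}
 \Bigl\lvert\frac{\mathrm d^r}{\mathrm dz^r}\pi_b(\calM+z\calB)\Big|_{z=0}\Bigr\rvert\le(T\Abs{\calB}_\diamond)^r .
\end{equation}

We will consider two-sided generators
\begin{equation}
\label{eq:two-sided}
 \calM(\rho)=\sum_aL_a\rho M_a^\dagger+G\rho+\rho G'^\dagger .
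\end{equation}
Call $G+G^\dagger+\sum_aL_a^\dagger L_a$ and $G'+G'^\dagger+\sum_aM_a^\dagger M_a$ the \emph{defects} of this representation. If both are negative semidefinite, then $\calM$ is contractive. Indeed, the jumps $L_a\oplus M_a$ and the drift $G\oplus G'$ generate a completely positive trace-nonincreasing semigroup, which acts as $e^{t\calM}$ on the off-diagonal block.

\begin{lemma}[Overlap bound]
\label{lem:overlap}
Let $\calL=\sum_a\calD[L_a]$ and $\calL'=\sum_a\calD[M_a]$, with $\sum_aM_a^\dagger L_a$ Hermitian. Set $W=\sum_a(L_a-M_a)^\dagger(L_a-M_a)$. If $\abs{\pi_\YES(\calL)-\pi_\YES(\calL')}\ge1/4$, then $T\Tr(W^2R(\calL))\ge2^{-8}$.
\end{lemma}

\begin{proof}
Take $\calM$ as in~\eqref{eq:two-sided}, with $G=-\frac12\sum_aL_a^\dagger L_a$ and $G'=-\frac12\sum_aM_a^\dagger M_a$. The direct-sum construction shows that $\rho_t^{\calM}$ is the off-diagonal block of a positive operator with diagonal blocks $\rho_t^{\calL}$ and $\rho_t^{\calL'}$. Also $\Tr\calM(\rho)=-\frac12\Tr(W\rho)$. Cauchy--Schwarz gives
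\[
 \Bigl\lvert1-\sum_b\pi_b(\calM)\Bigr\rvert\le\frac12\int_0^T\sqrt{\Tr(W^2\rho_t^{\calL})}\,\mathrm dt
 \le\frac12\sqrt{T\Tr(W^2R(\calL))}.
\]
It also gives $\abs{\sum_b\pi_b(\calM)}\le\sum_b\sqrt{\pi_b(\calL)\pi_b(\calL')}\le\sqrt{1-1/16}\le1-1/32$. Combine the two bounds.
\end{proof}

\begin{lemma}[Absorption]
\label{lem:absorb}
Let $\calL$ be a Lindblad generator, $\Pi$ a projector, and $\gamma\ge0$. Set $\calL^\Pi=\calL-\frac\gamma2\{\Pi,\cdot\}$ and $\mathrm{loss}=1-\sum_b\pi_b(\calL^\Pi)$. Then
\[
 \abs{\pi_b(\calL)-\pi_b(\calL^\Pi)}\le\min\Bigl\{\gamma\sqrt{T\Tr(\Pi R(\calL))},\ \sqrt{\gamma T\cdot\mathrm{loss}}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Both evolutions produce subnormalized states, which satisfy $\frac12\Abs{\{\Pi,\rho\}}_1\le\sqrt{\Tr(\Pi\rho)}$. Apply~\eqref{eq:duhamel} and Cauchy--Schwarz, once with $\calM=\calL$ and once with $\calM=\calL^\Pi$. For the second bound, use $\mathrm{loss}=\gamma\Tr(\Pi R(\calL^\Pi))$.
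\end{proof}

For a real diagonal operator $f$, define $\calB_i[f](\rho)=\frac12\bigl(X_i\{f,\rho\}X_i-\{f,\rho\}\bigr)$. This is the cross term in the identity
\begin{equation}
\label{eq:cross}
 \calD[X_i(\alpha+\beta f)]=\alpha^2\calD[X_i]+\beta^2\calD[X_if]+2\alpha\beta\,\calB_i[f],\qquad\alpha,\beta\in\mathbb R .
\end{equation}
The next lemma shows that, in the presence of background bit flips, a complex multiple of this term causes growth only at second order.

\begin{lemma}[Complex perturbations]
\label{lem:complex}
Let $\calL=\calL'+\sum_i\lambda_i\calD[X_i]$, where $\calL'$ is a Lindblad generator, $i$ ranges over a set of qubits, and $\lambda_i>0$. Let the $f_i$ be real diagonal operators, and set $\calI=\sum_if_i^2/\lambda_i$. If $z\in\mathbb C$ and $\gamma_0\ge0$ satisfy $\frac12\abs z^2\calI\le\gamma_0I+\gamma\Pi$, then
\[
 \Bigl\lvert\pi_b\Bigl(\calL^\Pi+z\sum_i\calB_i[f_i]\Bigr)\Bigr\rvert\le e^{\gamma_0T}.
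\]
\end{lemma}

\begin{proof}
Fix $i$, and write $\alpha=\sqrt{\lambda_i}$, $y=zf_i/(2\alpha)$, and $G=-\alpha^2/2-\alpha y$. Then
\[
 (\lambda_i\calD[X_i]+z\calB_i[f_i])(\rho)=X_i(\alpha+y)\rho(\alpha+y)X_i-X_iy\rho yX_i+G\rho+\rho G .
\]
This has the form~\eqref{eq:two-sided} with left jumps $X_i(\alpha+y)$ and $X_iy$, right jumps $X_i(\alpha+y^\dagger)$ and $-X_iy^\dagger$, and $G'=G^\dagger$. Both defects equal $2y^\dagger y=\abs z^2f_i^2/(2\lambda_i)$. Defects add, and those of $\calL'$ vanish. Hence both defects of $\calL^\Pi+z\sum_i\calB_i[f_i]-\gamma_0\Id$ can be taken to be $\frac12\abs z^2\calI-\gamma\Pi-\gamma_0I\le0$, so this map is contractive. Adding back $\gamma_0\Id$ multiplies $\pi_b$ by $e^{\gamma_0T}$.
\end{proof}

\subsection{Time lower bound}

\begin{theorem}[Time lower bound]
\label{thm:lower}
Let $n$ be large, and let $\calG$ be any architecture. If
\begin{equation}
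\label{eq:gap}
 \frac\delta{\eps_2}\le\frac1{\log^{8k+8}n}\sqrt{\frac w{\abs{\calG}\Delta}},
\end{equation}
then
\[
 T^*(\calG)=\Omega\Bigl(\frac w{\log^{17k+15}n}\cdot\frac{\eps_2}{\delta^2}\Bigr).
\]
This holds even under the promise $H=0$.
\end{theorem}

We have not optimized the logarithmic exponents. The proof needs two further lemmas. The first provides the moment-matched distributions.

\begin{lemma}[Matching moments]
\label{lem:moments}
Let $\ell\ge4$ be even, $B=\sqrt{2\ell}$, and $\chi=1/(5\ell^3)$. Let $\nu_0$ be the standard Gaussian conditioned on $[-B,B]$. There is a distribution $\nu_1$ on $[-B,B]$ that has the same moments of order less than $\ell$ and satisfies $\E_{\nu_1}\abs v\ge\E_{\nu_0}\abs v+\chi$.
\end{lemma}

\begin{proof}
On $[-1,1]$, the density of $\nu_0$ exceeds $1/5$, and the Legendre polynomial $P_\ell$ has absolute value at most one. Add $\pm P_\ell/5$ to the density on this interval. By orthogonality, the result is a distribution with the same moments below order $\ell$. Multiply Legendre's equation $((1-v^2)P_\ell')'=-\ell(\ell+1)P_\ell$ by $v$ and integrate by parts to get
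\[
 \int_0^1vP_\ell(v)\,\mathrm dv=-\frac{P_\ell(0)}{(\ell-1)(\ell+2)} .
\]
Since $\abs{P_\ell(0)}=2^{-\ell}\binom\ell{\ell/2}\ge1/(\ell+1)$, one choice of sign increases $\E\abs v$ by at least $\chi$.
\end{proof}

The second lemma finds a subfamily of faces that retains the width and has a simple maximal jump rate. Fix a maximizer $p$ in Lemma~\ref{lem:dual}, write $\omega_j=\omega_j(p)$, and relabel the qubits so that $\omega_1\ge\dots\ge\omega_n$.

\begin{lemma}[Structured subfamily]
\label{lem:structure}
For $0<\zeta\le1$, there are disjoint sets $J,U\subseteq[n]$ with $m=\abs J\ge1$ and $\abs U\le\zeta m$, and for each $j\in J$ a set $K_j\ni j$ and a family $\calF_j\subseteq\calG$, with the following properties. Every $F\in\calF_j$ has largest element $j$ and satisfies $K_j\subseteq F\subseteq K_j\cup U$. Moreover,
\[
 \sum_{F\in\calF_j}p(F)\ge\omega_*:=c\Bigl(\frac\zeta{\log^2n}\Bigr)^{2k+1}\frac w{m^2}.
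\]
\end{lemma}

\begin{proof}
The ordering gives $\omega_j\le w/j^2$. Let $\calG_j$ be the family of faces with largest element $j$, and let $\omega_j'=\sum_{F\in\calG_j}p(F)\le\omega_j$. For each of the $\lambda=\lfloor\log_2n\rfloor+1$ powers of two $v\le n$, let $\Omega_v=\sum_{v\le j<2v}\omega_j'$. The faces counted in $\Omega_v$ touch fewer than $2v$ qubits and contribute at most $k\Omega_v$ to $\sum_j\omega_j$. Subadditivity of the square root and Cauchy--Schwarz give
\[
 \sqrt w=\sum_j\sqrt{\omega_j}\le\sum_v\sqrt{2vk\,\Omega_v}.
\]
Set $\alpha=1/(4k\lambda^2)$, and fix $v$ with $\Omega_v\ge2\alpha w/v$. Each of its at most $v$ summands is at most $w/v^2$. Hence the set $J_0=\{j:v\le j<2v,\ \omega_j'\ge\alpha w/v^2\}$ has at least $\alpha v$ elements.

Let $\beta=2^{-k-4}\alpha\zeta$. For $j\in J_0$ and $K\ni j$, let $\mu_j(K)$ be the sum of $p(F)$ over the faces $F\in\calG_j$ containing $K$. Choose $K_j\ni j$ to maximize $\beta^{-\abs K}\mu_j(K)$. Then
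\[
 \mu_j(K_j)\ge\beta^{k-1}\omega_j',\qquad
 \mu_j(K_j\cup S)\le\beta^{\abs S}\mu_j(K_j)\quad\text{whenever }S\cap K_j=\varnothing .
\]
Put each qubit $i<2v$ in $U$ independently with probability $\beta$. Define
\[
 \calF_j=\{F\in\calG_j:K_j\subseteq F\subseteq K_j\cup U\},\qquad
 Y_j=\sum_{F\in\calF_j}\beta^{-\abs{F\setminus K_j}}p(F).
\]
Then $\E Y_j=\mu_j(K_j)$. With $F$ and $F'$ ranging over the faces of $\calG_j$ that contain $K_j$,
\[
 \E Y_j^2=\sum_{F,F'}\frac{p(F)p(F')}{\beta^{\abs{(F\cap F')\setminus K_j}}}
 \le\sum_Fp(F)\sum_{S\subseteq F\setminus K_j}\frac{\mu_j(K_j\cup S)}{\beta^{\abs S}}
 \le2^{k-1}\mu_j(K_j)^2 .
\]
By the Paley--Zygmund inequality, $Y_j\ge\mu_j(K_j)/2$ with probability at least $2^{-k-1}$. This event is independent of whether $j\in U$. Let $J$ consist of the $j\in J_0\setminus U$ for which it occurs. Then
\[
 \E\bigl[\abs J-\abs U/\zeta\bigr]\ge2^{-k-2}\alpha v-2\beta v/\zeta=2^{-k-3}\alpha v .
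\]
So some outcome has $m\ge2^{-k-3}\alpha v$ and $\abs U\le\zeta m$. For this outcome and each $j\in J$,
\[
 \sum_{F\in\calF_j}p(F)\ge\beta^{k-1}Y_j\ge\tfrac12\beta^{2k-2}\alpha\frac w{v^2}\ge c\beta^{2k-2}\alpha^3\frac w{m^2}\ge\omega_* .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell$ be the smallest even integer with $\ell\ge(4k+5)\log_2n$, and set $\xi=n2^{-\ell}\le n^{-4k-4}$. Take $B,\chi,\nu_0,\nu_1$ from Lemma~\ref{lem:moments}, and let $\mu=\E_{\nu_0}\abs v$. Apply Lemma~\ref{lem:structure} with $\zeta=\chi^2/100$. Discard the faces with $p(F)=0$, and let $\calF$ be the union of the disjoint families $\calF_j$. Since $\omega_*\le\abs{\calF_j}\le(m+1)^{k-1}$ and $w\ge n$, we have $m\ge n^c$. In particular, $m\chi^2\to\infty$.

For $F\in\calF_j$, let $h(F)\in F$ maximize $p_i$, and define $a_F>0$ by $a_F^2=p(F)/\sum_{F'\in\calF_j}p(F')$. Set
\[
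 \kappa=\frac{\eps_2}{24},\qquad s=\frac\delta{\chi m},\qquad
 \iota=\frac{ks^2}{\kappa\omega_*}=\Theta\Bigl(\frac{\delta^2\log^{16k+14}n}{\eps_2w}\Bigr).
\]
Because $p(F)\le kp_{h(F)}$, these choices give
\begin{equation}
\label{eq:weights}
 \sum_{F\in\calF_j}a_F^2=1,\qquad s^2a_F^2\le\kappa\,\iota\,p_{h(F)} .
\end{equation}
For large $n$, hypothesis~\eqref{eq:gap} and the bound $w\le k\abs{\calG}\Delta$ imply
\begin{equation}
\label{eq:small}
 B^2\iota\le\frac\kappa{\abs{\calG}\Delta},\qquad \delta\le\frac{\chi\eps_2}8 .
\end{equation}

\emph{The generators.}
For $g\in\mathbb R^{\calF}$ with $\Abs g_\infty\le2B$, define
\begin{align*}
 \calL_g={}&\kappa_1\calD[X_1]+\sum_i\kappa p_i\calD[X_i]\\
 &+\sum_{F\in\calF}\Bigl(\frac{\kappa p_{h(F)}}\Delta\calD[X_{h(F)}]
 +\frac\kappa{\abs{\calG}}\calD[X_{h(F)}Z_F]+sa_Fg_F\,\calB_{h(F)}[Z_F]\Bigr),
\end{align*}
where $\kappa_1\ge0$ is chosen below. By~\eqref{eq:weights} and~\eqref{eq:small}, $(sa_Fg_F)^2\le4\kappa^2p_{h(F)}/(\abs{\calG}\Delta)$. Thus the $2\times2$ coefficient matrix of the summand for $F$ is positive semidefinite. By~\eqref{eq:cross}, this summand is a dissipator with jumps $X_{h(F)}(\alpha+\beta Z_F)$, which are supported on $F$ and have zero diagonal. So $\calL_g$ is a $\calG$-local canonical dissipator, with
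\[
 A=\Gamma I+s\sum_{F\in\calF}a_Fg_FZ_F .
\]
Here $\Gamma$ does not depend on $g$, and $0\le\Gamma-\kappa_1\le3\kappa$. Choose $\kappa_1$ so that
\begin{equation}
\label{eq:calibrate}
 2\Gamma+2sm(\mu+\chi/4)=\eps_1 .
\end{equation}
This is possible, since the required $\Gamma$ is at least $\eps_2/2-2\delta/\chi\ge3\kappa$.

For $y\in\{\pm1\}^U$, let $g_j(y)=\sum_{F\in\calF_j}a_Fg_F\,y_{F\setminus K_j}$. Then $A(x)=\Gamma+s\sum_{j\in J}x_{K_j}g_j(x|_U)$. Fix the coordinates outside $J$, which include those in $U$. Since $j$ is the largest element of $K_j$, we can choose the remaining coordinates in increasing order to make every summand nonnegative. Lemma~\ref{lem:rates} gives
\begin{equation}
\label{eq:norm}
 \Abs{\calL_g}_\diamond=2\Gamma+2s\Psi(g),\qquad\Psi(g)=\max_{y\in\{\pm1\}^U}\sum_{j\in J}\abs{g_j(y)} .
\end{equation}
Positivity also gives $\abs{sa_Fg_F}\le\kappa p_{h(F)}/\Delta+\kappa/\abs{\calG}$, so $s\Psi(g)\le2\kappa$. Hence $\Abs{\calL_g}_\diamond\le\eps_1+4\kappa\le\Lambda$.

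\emph{The two priors.}
Let $u\in\{\pm1\}^U$ be uniform. For $j\in J$, let $e_j\in\mathbb R^{\calF}$ have entries $a_Fu_{F\setminus K_j}$ on $\calF_j$ and zero elsewhere. These vectors are orthonormal. Let $g^\perp$ be a standard Gaussian in their orthogonal complement, and condition the pair $(u,g^\perp)$ on $\Abs{g^\perp}_\infty\le B$. Under prior $i\in\{0,1\}$, draw $v_j$ from $\nu_i$ for each $j\in J$, independently of everything else, and set
\[
 g=g^\perp+\sum_{j\in J}v_je_j .
\]
Then $\Abs g_\infty\le2B$ and $g_j(u)=v_j$. Under prior $0$, the pair $(u,g)$ consists of a uniform string and an independent standard Gaussian, conditioned on an event of probability at least $1-4n^ke^{-\ell}\ge1/2$. Its density with respect to this \emph{product law} is therefore at most $2$.

Under the product law, the values $g_j(y)$ are independent standard Gaussians for each fixed $y$. Fact~\ref{fact:tools}(i) and a union bound give
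\[
 \Pr\bigl[\Psi(g)>m(\sqrt{2/\pi}+\chi/5)\bigr]\le2^{\abs U}e^{-m\chi^2/50}\le e^{-m\chi^2/100}=o(1).
\]
Also $\mu\ge\sqrt{2/\pi}\,(1-e^{-\ell})\ge\sqrt{2/\pi}-\chi/20$. Thus $\Psi(g)\le m(\mu+\chi/4)$ with probability $1-o(1)$ under prior $0$. Under prior $1$, we have $\E v_j^2\le1$, so Chebyshev's inequality gives $\Psi(g)\ge\sum_j\abs{v_j}\ge m(\mu+3\chi/4)$ with probability $1-o(1)$. By~\eqref{eq:calibrate}, \eqref{eq:norm}, and $sm\chi=\delta$, the two priors produce $\YES$ and $\NO$ instances, respectively, with probability $1-o(1)$. Writing $\E_i$ for expectation under prior $i$, every correct tester satisfies
\begin{equation}
\label{eq:separate}
 \E_0\pi_\YES(\calL_g)-\E_1\pi_\YES(\calL_g)\ge\tfrac13-o(1).
\end{equation}

\emph{The informative inputs.}
The generator is affine in $v_j$, with slope $\sum_i\calB_i[f_{ij}]$, where $i$ ranges over the qubits with $p_i>0$ and
\[
 f_{ij}=s\sum_{F\in\calF_j:\,h(F)=i}a_F^2\,u_{F\setminus K_j}Z_F .
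\]
Set $\calI_j=\sum_if_{ij}^2/(\kappa p_i)$. Within $\calF_j$, the monomials $u_{F\setminus K_j}$ are distinct. For uniform $u$ and every $x$, equation~\eqref{eq:weights} therefore gives
\[
 \E_u\calI_j(x)=\sum_{F\in\calF_j}\frac{s^2a_F^4}{\kappa p_{h(F)}}\le\iota .
\]
Cauchy--Schwarz gives $\calI_j(x)\le n^k\iota$ for all $u$. Fact~\ref{fact:tools}(iv) and the triangle inequality give $(\E_u\calI_j(x)^\ell)^{1/\ell}\le(2\ell)^k\iota$. Let $\Pi_u$ project onto the strings $x$ with $\calI_j(x)>2(2\ell)^k\iota$ for some $j$. By Markov's inequality and a union bound,
\begin{equation}
\label{eq:rare}
 \E_u\Pi_u\le\xi I .
\end{equation}
Set $\gamma_0=8\ell(2\ell)^k\iota$ and $\gamma=4\ell n^k\iota$. Since $B^2=2\ell$, we have $\frac12\abs z^2\calI_j\le\gamma_0I+\gamma\Pi_u$ for every $j$ and all $\abs z\le2B$. Suppose that a correct tester has total time $T\le1/\gamma_0$. Then $\gamma T\le n^k$. Write $\calL_g^u=\calL_g-\frac\gamma2\{\Pi_u,\cdot\}$.

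\emph{Comparing the absorbed experiments.}
Fix $u$, $g^\perp$, and all coordinates of $v$ except $v_j$, within their allowed ranges. View $\pi_b(\calL_g^u)$ as an entire function $\phi(z)$ of $z=v_j$. Apply Lemma~\ref{lem:complex} to the generator at $v_j=0$, with $\lambda_i=\kappa p_i$. It gives $\abs{\phi(z)}\le e$ for $\abs z\le2B$. By Cauchy's estimates, $\phi$ is within $2e\cdot2^{-\ell}$ of its Taylor polynomial of degree $\ell-1$ on $[-B,B]$. This polynomial has the same mean under $\nu_0$ and $\nu_1$. Changing the laws of the $m\le n$ coordinates one at a time gives
\begin{equation}
\label{eq:lindeberg}
 \abs{\E_0\pi_b(\calL_g^u)-\E_1\pi_b(\calL_g^u)}\le4e\,\xi\qquad\text{for both answers }b .
\end{equation}

\emph{Removing the absorption.}
The operator $R(\calL_g)$ depends only on $g$. By the density bound and~\eqref{eq:rare}, $\E_0\Tr(\Pi_uR(\calL_g))\le2T\xi$. The first bound in Lemma~\ref{lem:absorb} and Jensen's inequality give
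\begin{equation}
\label{eq:remove0}
 \E_0\abs{\pi_b(\calL_g)-\pi_b(\calL_g^u)}\le n^k\sqrt{2\xi}.
\end{equation}
Summing~\eqref{eq:lindeberg} and~\eqref{eq:remove0} over $b$ shows that the expected loss under prior $1$ is $O(n^k\sqrt\xi)$. The second bound in Lemma~\ref{lem:absorb} now gives
\begin{equation}
\label{eq:remove1}
 \E_1\abs{\pi_b(\calL_g)-\pi_b(\calL_g^u)}=O(n^k\xi^{1/4})=O(1/n).
\end{equation}
By~\eqref{eq:lindeberg}--\eqref{eq:remove1}, the left side of~\eqref{eq:separate} is $O(1/n)$, a contradiction. Hence $T>1/\gamma_0$, which is the claimed bound.
\end{proof}

\begin{corollary}[Unknown supports]
\label{cor:complete}
If $n$ is large and $\delta/\eps_2\le\min\{1,n^{1-k/2}\}/\log^{8k+9}n$, then $T^*(\calK_{n,k})=\widetilde\Theta(n^k\eps_2/\delta^2)$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For $k=1$, Theorem~\ref{thm:lower} applies directly. For $k\ge2$, apply it to $\calS_{n,k}\subseteq\calK_{n,k}$, for which $w=\Theta(n^k)$ and $\abs{\calG}\Delta=\Theta(n^{2k-2})$.
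\end{proof}

\subsection{Constant ratios and the sharp threshold}

Polynomial dependence on $n$ persists when the thresholds are a constant factor apart.

\begin{theorem}[Constant ratios]
\label{thm:ratio}
Let $n\ge k\ge2$, let $1\le s\le k-1$ be an integer, and let $r=\lfloor(k-1)/s\rfloor$. If $\eps_2\le2^s\eps_1$ and $\calG\supseteq\calS_{n,k}$, then $T^*(\calG)=\Omega(n^r\eps_2/\delta^2)$.
\end{theorem}

\begin{proof}
Let $S$ range over the $N=\binom{n-1}r$ subsets of $\{2,\dots,n\}$ of size $r$. For $u\in\{\pm1\}^n$, set $f=N^{-1}\sum_Su_SZ_S$. For $0\le\theta\le1$, consider the list of real diagonal operators
\[
 (V_a^\theta)_a=\frac1{\sqrt2}\Bigl(I+\theta f,\ \ \sqrt{1-\theta^2}\,f,\ \ \bigl(N^{-1/2}(u_SZ_S-f)\bigr)_S\Bigr).
\]
Expanding gives $\sum_a(V_a^\theta)^2=I+\theta f$ and
\begin{align*}
 \sum_aV_a^\theta\rho V_a^\theta
 &=\frac12\Bigl(\rho+\frac1N\sum_SZ_S\rho Z_S+\theta\{f,\rho\}\Bigr)\\
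 &=\frac1N\sum_S\sum_\pm\frac{1\pm\theta}4(I\pm u_SZ_S)\rho(I\pm u_SZ_S).
\end{align*}
Let $\calL_{\theta,u}$ be the dissipator with jumps $\sqrt{\eps_1/2}\,X_1V_{a_1}^\theta\cdots V_{a_s}^\theta$. The second line gives an equivalent representation whose jumps are multiples of $X_1\prod_{b=1}^s(I\pm u_{S_b}Z_{S_b})$. These have zero diagonal and are supported on faces of $\calS_{n,k}$. Since $A=\frac{\eps_1}2(I+\theta f)^s$ and $\abs{f(x)}\le f(u)=1$, Lemma~\ref{lem:rates} gives $\Abs{\calL_{\theta,u}}_\diamond=\eps_1(1+\theta)^s$.

By the first line, $\calL_0=\calL_{0,u}$ does not depend on $u$. It is a $\YES$ instance. Choose $\theta\le1$ with $(1+\theta)^s=\eps_2/\eps_1$. Then every $\calL_{\theta,u}$ is a $\NO$ instance, and $\theta\le\delta/\eps_1$.

For each $x$, the vectors $(V_a^\theta(x))_a$ and $(V_a^0(x))_a$ have length at most $\sqrt2$ and distance at most $\theta\abs{f(x)}$. Their $s$-th tensor powers have distance at most $C\theta\abs{f(x)}$. Thus Lemma~\ref{lem:overlap} applies to $\calL_0$ and $\calL_{\theta,u}$ with a diagonal $W\le C\eps_1\theta^2f^2$. For uniform $u$, Fact~\ref{fact:tools}(iv) gives $\E_uf(x)^4\le C/N^2$. Averaging the conclusion of the lemma over $u$ yields
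\[
 2^{-8}\le T\Tr\bigl(\E_u[W^2]\,R(\calL_0)\bigr)\le CT^2\eps_1^2\theta^4/N^2 .
\]
Hence $T\ge cN/(\eps_1\theta^2)\ge cN\eps_1/\delta^2$, and $\eps_1\ge2^{-s}\eps_2$ completes the proof.
\end{proof}

Finally, we show that the factor $2^k$ in Lemma~\ref{lem:rates} is the exact limit of size-independent testing.

\begin{theorem}[Sharp threshold]
\label{thm:threshold}
Let $\delta_k=\max\{0,\eps_2-2^k\eps_1\}$. If $\delta_k>0$, then $T^*(\calG)=O(\eps_2/\delta_k^2)$ for every architecture. If $\calG$ contains $m\ge1$ pairwise disjoint faces of size $k$, then
\[
 T^*(\calG)=\Omega\Bigl(\min\Bigl\{\frac{\sqrt m}{\eps_2},\frac{\eps_2}{\delta_k^2}\Bigr\}\Bigr),
\]
where the second entry is infinite when $\delta_k=0$. For $\calK_{n,k}$, one may take $m=\lfloor n/k\rfloor$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rates}, a $\YES$ instance has $\Gamma\le\Gamma_1=\eps_1/2$, and a $\NO$ instance has $\Gamma\ge\Gamma_2=2^{-k-1}\eps_2$. If $\delta_k>0$, run Lemma~\ref{lem:supply} and compare $\widehat\Gamma$ with $(\Gamma_1+\Gamma_2)/2$. By Chebyshev's inequality, the error probability is at most $0.01+4\Gamma_2/(T(\Gamma_2-\Gamma_1)^2)$. This proves the upper bound.

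For the lower bound, let $F_1,\dots,F_m$ be the disjoint faces. Choose independent uniform strings $u^{(j)}\in\{\pm1\}^{F_j}$, and set
\[
 \calL_u=\frac{\eps_2}{2m}\sum_{j=1}^m\calD\bigl[\ketbra{-u^{(j)}}{u^{(j)}}_{F_j}\bigr],
 \qquad\overline{\calL}=\E_u\calL_u .
\]
The operator $A$ has norm $\eps_2/2$ for $\calL_u$, and it equals $2^{-k-1}\eps_2I$ for $\overline{\calL}$. By Lemma~\ref{lem:rates}, $\Abs{\calL_u}_\diamond=\eps_2$ and $\Abs{\overline{\calL}}_\diamond=2^{-k}\eps_2$.

Replace the $m$ summands by their means, one at a time. Each replacement moves along a segment of Lindblad generators, in a direction with mean zero and diamond norm at most $2\eps_2/m$. The linear Taylor term averages to zero, and~\eqref{eq:dyson} bounds the remainder. Therefore
\[
 \abs{\E_u\pi_\YES(\calL_u)-\pi_\YES(\overline{\calL})}\le2T^2\eps_2^2/m .
\]
If a correct tester has $T\le\sqrt m/(10\eps_2)$, it follows that $\pi_\YES(\overline{\calL})\le1/3+1/50$. When $\delta_k=0$, this is impossible, because $\overline{\calL}$ is a $\YES$ instance.

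When $\delta_k>0$, let $\lambda=2^k\eps_1/\eps_2<1$. Then $\lambda\overline{\calL}$ is a $\YES$ instance, so Lemma~\ref{lem:overlap} applies to $\overline{\calL}$ and $\lambda\overline{\calL}$ with
\[
 W=(1-\sqrt\lambda)^2\,2^{-k-1}\eps_2I\le(\delta_k^2/\eps_2)I .
\]
It gives $T\ge\eps_2/(16\delta_k^2)$.
\end{proof}

\end{document}
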